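# NEAR EXCHANGEABILITY AND SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

SUMMARY. Consider processes with values in a finite subset of $\mathbb Z^d$, whose partial sums are sufficient, with prescribed consistent conditional distributions. Suppose that interchanging the $n$-th observation with a later one changes the conditional probabilities by a factor of at most $e^{r_n}$, where $r_n$ decreases to 0 and $\sqrt n\,r_n$ is nondecreasing. Say that de Finetti's theorem survives if there is exactly one extreme process for each limiting value of the sample mean. It survives every such perturbation iff $\sum n^{-1/2}r_n e^{-nr_n^2/2}=\infty$. The critical size is thus $r_n=\sqrt{2\log\log n/n}$.

## 1. Introduction

De Finetti's theorem for coin tossing can be read as a statement about sufficiency. Suppose that, given the number of heads in the first $n$ tosses, all arrangements are equally likely. Then the proportion of heads converges, and its limit is the only parameter: exactly one such process has any given limit, and all the others are mixtures of these.

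Diaconis and Freedman (1984) replace the uniform distributions on arrangements by an arbitrary consistent system $q$. Their general theorem represents every process with these conditional distributions as a mixture of extreme points. Their Section 3 identifies the extreme points for sums of integers, assuming that $q$ is exchangeable. The question here is how much of that exchangeability is needed. If $q$ is only nearly exchangeable, must the limiting mean still be the only parameter?

Earlier work on non-exchangeable $q$ is mainly of two kinds. The first treats systems with special structure. When $q$ comes from independent, non-identically distributed trials, the extreme points are known: see Pitman (1978), Lauritzen (1988) and, for finite alphabets, Barber, Candès, Ramdas and Tibshirani (2024). Gnedin (2009) solves several further examples related to number triangles. The second kind treats general weights for two-valued processes. Gnedin (2009) shows that the extreme points are totally ordered, and Janjigian, Rassoul-Agha and Seppäläinen (2026) show that they form a closed set. These order results do not say whether the limiting mean separates the extreme points. The theorem below assumes no special structure, allows any finite number of values, and gives the exact threshold.

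Let $A\subset\mathbb Z^d$ be finite, with at least two points, and let $\Theta$ be its convex hull. Let $X_1,X_2,\ldots$ be the coordinates on $A^\infty$, and $S_n=X_1+\cdots+X_n$. Elements of $A^n$ are called words. Write $s(w)$ for the sum of the letters of $w$, and $P(w)$ for the probability that the process begins with $w$.

For each $n$ and each possible sum $t$, let $q_{n,t}$ be a probability on the words of length $n$ with sum $t$. Zero probabilities are allowed. The system $q$ is *consistent* if
$$q_{n+1,t}(wa)=q_{n+1,t}(X_{n+1}=a)\;q_{n,s(w)}(w)\qquad\text{for } w\in A^n,\ a\in A,\ t=s(w)+a. \tag{1.1}$$
As in Diaconis and Freedman, a probability $P$ on $A^\infty$ is *$q$-able* if $P(w)=P(S_n=s(w))\,q_{n,s(w)}(w)$ for all $n$ and $w\in A^n$. The $q$-able probabilities form a compact convex set $M_q$. Three parts of their Theorem 1.1 will be used:

- every $P\in M_q$ is a unique mixture of extreme points;
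- an extreme point is 0–1 on the tail $\sigma$-field of $(S_n)$, and hence on that of $(X_n)$;
- distinct extreme points are mutually singular.

Let $r=(r_1,r_2,\ldots)$ be nonnegative numbers. Call $q$ *$r$-exchangeable* if
$$q_{n,t}(w')\le e^{r_i}\,q_{n,t}(w)\tag{1.2}$$
whenever $w'$ is obtained from $w$ by interchanging the letters in places $i<j$. Exchangeability is the case $r=0$. Much of the exchangeable theory holds with no condition on the rate at which $r_n\to0$.

**Theorem 1.1 :** *Let $q$ be consistent and $r$-exchangeable, with $r_n\to0$.*

(a) *Under each $P\in M_q$, the mean $S_n/n$ converges almost surely. For each $\theta\in\Theta$ there is at least one $P\in M_q$ with $S_n/n\to\theta$ almost surely.*

(b) *There is a probability $p_\theta$ on $A$, with mean $\theta$, such that every $P\in M_q$ with $S_n/n\to\theta$ satisfies*
$$e^{-r_n}p_\theta(a)\le P(X_n=a\mid X_1,\ldots,X_{n-1})\le e^{r_n}p_\theta(a).$$

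(c) *The sums are sufficient for independent sampling from the family $\{p_\theta\}$.*

What remains is uniqueness. Say that $q$ has the *de Finetti property* if for each $\theta\in\Theta$ there is exactly one $P_\theta\in M_q$ with $S_n/n\to\theta$. In that case the $P_\theta$ are the extreme points, they depend continuously on $\theta$, and $q_{n,t_n}\to P_\theta$ iff $t_n/n\to\theta$ (Lemma 3.4). Every $P\in M_q$ is then
$$P=\int_\Theta P_\theta\,\mu(d\theta),$$
where $\mu$ is the law of $\lim S_n/n$. For coin tossing, $P_\theta$ is the law of a $\theta$-coin. In general $P_\theta$ need not make the coordinates independent, but by Theorem 1.1(b) it does so asymptotically.

The main result holds under the following regularity condition:
$$r_n>0,\qquad r_n \text{ is nonincreasing and tends to } 0,\qquad \phi_n=\sqrt n\,r_n\text{ is nondecreasing}. \tag{1.3}$$

**Theorem 1.2 :** *Assume* (1.3). *Every consistent $r$-exchangeable system on $A$ has the de Finetti property iff*
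$$\sum_{n=1}^\infty \frac{\phi_n}{n}\,e^{-\phi_n^2/2}=\infty. \tag{1.4}$$

The criterion does not depend on $A$. Put $Ln=\log\log n$ for $n>e^e$, and $Ln=1$ otherwise. For
$$r_n=c\sqrt{2Ln/n},$$
the de Finetti property always holds if $c\le1$, and can fail if $c>1$.

Section 2 gives examples, and Section 3 proves Theorem 1.1. Sections 4 and 5 prove the two halves of Theorem 1.2.

## 2. Examples and remarks

*Example 2.1* : Let $A=\{0,1\}$. For a word with partial sums $s_1,\ldots,s_n=t$, let $q_{n,t}$ be proportional to $\exp\sum_{k<n}f_k(s_k)$. This system is consistent for any functions $f_k$. Suppose
$$|f_k(s+1)-f_k(s)|\le c\,k^{-3/2}\sqrt{Lk}.$$
This bounds the effect of interchanging the adjacent places $k$ and $k+1$. An interchange of places $i<j$ moves $s_k$ by at most one for $i\le k<j$, and moves no other $s_k$. So (1.2) holds with $r_i\sim 2c\sqrt{Li/i}$.

If $c<1/\sqrt2$, these numbers are at most $\max(K,\sqrt{2Li})/\sqrt i$ for some $K$. The de Finetti property therefore holds, however irregular the $f_k$ may be.

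If $c>1/\sqrt2$, it can fail. The system built in Section 5 from $\phi_n=2c\sqrt{Ln}$ has $f_k(s)=\epsilon_k|s-k/2|$, with $\epsilon_k\le ck^{-3/2}\sqrt{Lk}$. It gives a small reward to whichever symbol is ahead. In one $q$-able process, heads eventually lead forever, and in another, tails do. Both have limiting frequency $1/2$.

By contrast, if the $f_k$ are linear, then $q$ comes from independent trials. The results of Pitman and Lauritzen then permit far larger departures from exchangeability.

*Example 2.2* : If $A$ consists of the unit vectors in $\mathbb Z^d$, then $S_n$ is the vector of counts and $p_\theta=\theta$. Theorem 1.2 is then the stability theorem for de Finetti's theorem on $d$ letters.

If $A\subset\mathbb Z$, then Theorem 1.1(c) and Theorem 3.1 of Diaconis and Freedman (1984) show that the $p_\theta$ are exponential through reference measures carried by intervals, which are disjoint except for endpoints. Under (1.3) and (1.4), each member of this patchwork corresponds to exactly one extreme point of $M_q$.

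*Remark 2.1* : Sufficiency is responsible for the form of the threshold. Call a *process* $r$-exchangeable if its finite-dimensional distributions satisfy the inequality in (1.2), with no requirement that any statistic be sufficient. Then the threshold for the zero–one law is Kakutani's (1948) square-summability condition.

**Proposition 2.1 :** *Let $r_n$ decrease to 0.*

(a) *Suppose $\sum r_n^2<\infty$. An $r$-exchangeable process whose empirical distribution converges almost surely to a constant $p$ is equivalent to independent sampling from $p$. In particular, its exchangeable $\sigma$-field is trivial.*

(b) *Suppose $\sum r_n^2=\infty$. There is an $r$-exchangeable process of $\pm1$'s with $S_n/n\to0$ and a nontrivial tail $\sigma$-field.*

The proof is in Section 3. It uses the law $P^+$ of independent signs with
$$P^+(X_i=\pm1)=\tfrac12(1\pm\mu_i),\qquad \mu_i=\tanh(r_i/2). \tag{2.1}$$
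This law is $q$-able for its own conditional distributions, which are $r$-exchangeable. When $\sum r_n^2=\infty$, it is singular with respect to the fair coin. So the processes $P_\theta$ in Theorem 1.2 can be singular with respect to every exchangeable law, and the theorem does not follow from de Finetti's by a change of measure.

*Remark 2.2* : The proof of uniqueness uses the finiteness of $A$. Nothing is claimed for infinite alphabets. For sequences violating (1.3), Theorem 1.2 gives only what follows by comparison with larger or smaller sequences satisfying it.

## 3. Limiting frequencies

In this section $q$ is consistent and $r$-exchangeable, and $r_n\to0$. The strong law for martingales will be used repeatedly: if $d_i$ are martingale differences, $b_n\uparrow\infty$, and $\sum E|d_i|^2/b_i^2<\infty$, then $d_1+\cdots+d_n=o(b_n)$ almost surely.

Iterating (1.1) gives, for $w\in A^n$ and $u\in A^k$,
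$$q_{n+k,\,s(wu)}(wu)=q_{n,s(w)}(w)\,\kappa(n,s(w),u), \tag{3.1}$$
where $\kappa$ depends only on the arguments shown. In particular, any limit of the $q_{N,t_N}$ as $N\to\infty$, in the sense of finite-dimensional distributions, belongs to $M_q$.

Let $p$ be a probability on $A$. Say that $P$ is *tied to $p$* if
$$P(wa)\,p(b)\le e^{r_n}P(wb)\,p(a)\qquad\text{for all } n\ge1,\ w\in A^{n-1},\ a,b\in A. \tag{3.2}$$
Summing over $a$ or over $b$ gives, when $P(w)>0$,
$$e^{-r_n}p(a)\le P(wa)/P(w)\le e^{r_n}p(a). \tag{3.3}$$
So $P(w)>0$ iff all letters of $w$ are in the support of $p$. By the strong law, the empirical distribution converges to $p$ almost surely.

**Lemma 3.1 :** *Every extreme point of $M_q$ is tied to some $p$.*

*Proof* : Let $w\in A^{n-1}$ and $j>n$. Apply (1.2) to places $n$ and $j$, and sum over the letters in between:
$$P(wa,\ X_j=b)\le e^{r_n}P(wb,\ X_j=a). \tag{3.4}$$
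Since the tail $\sigma$-field is trivial, the backward martingale theorem gives $P(wa,X_j=b)-P(wa)P(X_j=b)\to0$ as $j\to\infty$. Let $j\to\infty$ along a subsequence on which the law of $X_j$ converges, and call the limit $p$. □

**Lemma 3.2 :** *Suppose that along a subsequence $t_N/N\to\theta$ and $q_{N,t_N}\to P$. Then $S_n/n\to\theta$ almost surely under $P$.*

*Proof* : Let $Q=q_{N,t_N}$, and let $w\in A^{n-1}$ have $Q(w)>0$. For $n\le j\le N$, condition (1.2) shows that $Q(X_n=a\mid w)$ and $Q(X_j=a\mid w)$ agree to within a factor $e^{r_n}$. Average over $j$:
$$\Big|E_Q(X_n\mid w)-\frac{t_N-s(w)}{N-n+1}\Big|\le (e^{r_n}-1)\max_{a\in A}|a|.$$
In the limit, $|E_P(X_n\mid w)-\theta|$ has the same bound whenever $P(w)>0$. The strong law completes the proof. □

For a word $u$, write $p(u)$ for the product of the $p$-probabilities of its letters.

**Lemma 3.3 :** *Let $P,P'\in M_q$ be tied to $p,p'$. If $u$ and $v$ have the same length and the same sum, then*
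$$p(u)\,p'(v)=p(v)\,p'(u). \tag{3.5}$$
*If $p$ and $p'$ have the same mean, then $p=p'$.*

*Proof* : By symmetry, suppose $p(u)p'(v)>0$. Let $w$ consist of $m$ copies of $u$, and $w'$ of $m$ copies of $v$. These words have the same length and sum, and $P(w)P'(w')>0$. By (3.1),
$$P(wu)\,P'(w'v)=P(wv)\,P'(w'u).$$
Divide by $P(w)P'(w')$, let $m\to\infty$, and use (3.3). This proves (3.5).

The last claim follows by the usual argument for log-linear models. Suppose $p\ne p'$ have the same mean. Then $z=p-p'$ solves the equations $\sum z_a=0$ and $\sum z_a a=0$, together with $z_a=0$ wherever $p(a)=p'(a)$. The coefficients are integers, so there is an integer solution $z$ with the same signs as $p-p'$. Form $u$ from $z_a$ copies of each $a$ with $z_a>0$, and $v$ from $-z_a$ copies of each $a$ with $z_a<0$. These words have the same length and sum. But $p(u)>p'(u)$ and $p'(v)>p(v)$, contradicting (3.5). □

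*Proof of Theorem 1.1* : By Lemma 3.1, $S_n/n$ converges to a constant under each extreme point. It therefore converges under every mixture. Each $\theta\in\Theta$ is the limit of some sequence $t_N/N$, so Lemma 3.2 and compactness complete (a).

A $q$-able process with limit $\theta$ is a mixture of extreme points with limit $\theta$. By Lemma 3.3, these are all tied to the same law $p_\theta$. Since (3.2) is linear in $P$, so is the mixture. This proves (b).

Finally, sum (3.5) over $v$. It follows that independent samples from $p_\theta$ and $p_{\theta'}$ have the same conditional distribution, given any value of the sum that is possible for both. This is (c). □

**Lemma 3.4 :** *If $q$ has the de Finetti property, then the $P_\theta$ are the extreme points of $M_q$, the map $\theta\mapsto P_\theta$ is continuous, and $q_{n,t_n}\to P_\theta$ iff $t_n/n\to\theta$.*

*Proof* : Each extreme point has a constant limit, so it is some $P_\theta$. Each $P_\theta$ is a mixture of extreme points with limit $\theta$, so it is extreme.

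Let $\theta_k\to\theta$, and pass to a subsequence on which $P_{\theta_k}\to P$ and $p_{\theta_k}\to p$. Then $P\in M_q$ is tied to $p$, which has mean $\theta$. So $P=P_\theta$. The last claim follows from Lemma 3.2 and compactness. □

*Proof of Proposition 2.1* : (a) Inequality (3.4) holds for any $r$-exchangeable process. Averaging over $j$ shows that $P$ is tied to $p$. Let $\pi$ be the conditional law of $X_n$ given the past. By (3.3), both $\sum\pi(a)^2/p(a)$ and $\sum p(a)^2/\pi(a)$, taken over the support of $p$, are at most $1+(e^{r_n}-1)^2$. The likelihood-ratio martingales in both directions are therefore bounded in $L^2$, and the two laws are equivalent. The Hewitt–Savage zero–one law carries over to $P$.

(b) Under $P^+$, an interchange of places $i<j$ changes the log-probability by at most $r_i-r_j$. The same holds for the mirror image $P^-$. So $\frac12(P^++P^-)$ is $r$-exchangeable, and it has $S_n/n\to0$. By Kakutani's theorem, $P^+\perp P^-$. The event that their likelihood ratio tends to infinity is a tail event of probability $1/2$. □

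## 4. The divergent case

Assume (1.3) and (1.4), and let $q$ be consistent and $r$-exchangeable. By Theorem 1.1, it is enough to show that two extreme points $P,P'$ tied to the same $p$ are equal.

The argument has two parts. Sufficiency makes the log-likelihood ratio a slowly varying function of the counts. A coupling then brings the counts of the two processes close together infinitely often. The coupling is a discrete form of the mirror coupling of Lindvall and Rogers (1986). For the use of such couplings in Liouville theorems for diffusions, see Priola and Wang (2010).

Two published results are needed. Put $f(x)=xe^{-x^2/2}$.

*Kolmogorov's test.* Let $\psi(t)$ be positive and nondecreasing for large $t$, and let $W$ be standard Brownian motion. The probability that $W(t)\le-\sqrt t\,\psi(t)$ for arbitrarily large $t$ is 0 or 1, according as $\int^\infty f(\psi(t))\,dt/t$ is finite or infinite. The same holds for the simple symmetric random walk. See Itô and McKean (1965, Section 1.8) and Erdős (1942).

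*Gaussian approximation* (Zhai, 2018, Theorem 1.1). Take $h$ independent, identically distributed, centered vectors in $\mathbb R^k$, of norm at most $\beta$. Their sum can be coupled with a centered Gaussian vector of the same covariance, so that the $L^2$ distance is at most $5\sqrt k\,\beta(1+\log h)$.

Replacing $r_n$ by $\max(r_n,n^{-1/2})$ preserves all the assumptions, so suppose $\phi_n\ge1$. Put $\phi(t)=\phi_{\lfloor t\rfloor}$ and $R_n=r_1+\cdots+r_n$. Then $R_n\ge\sqrt n$. The letter $K$ denotes constants depending only on $p$ and $r$.

Let $B$ be the support of $p$. If $B$ is one point, then $P=P'$, so suppose it is larger. Write $\delta_a$ for the unit vectors of $\mathbb R^B$, and $C_n=\sum_{i\le n}\delta_{X_i}$ for the vector of counts. Give $\mathbb R^B$ the Euclidean norm
$$\|x\|^2=\sum_{a\in B}x_a^2/p(a),$$
and let $V$ be the subspace on which $\sum x_a=0$. If $Z$ has law $p$, then $\delta_Z-p$ lies in $V$ and has the identity as its covariance there. Also, $\sum|x_a|\le\|x\|$.

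Let $\pi_i$ be the conditional law of $X_i$ given the past, under $P$. The function $\pi_i/p$ has $p$-mean 1. By (3.2), its values lie in an interval of length at most $e^{r_i}-1$. Its standard deviation is at most half that length, so
$$\|\pi_i-p\|\le\tfrac12(e^{r_i}-1). \tag{4.1}$$
The same bound holds for the conditional laws $\pi_i'$ under $P'$.

**Lemma 4.1 :** *For $w\in B^n$, the number $\log\{P(w)/P'(w)\}$ depends only on the count vector $C$ of $w$. Call it $\ell(C)$. If $C$ and $C'$ are count vectors with total $n$, then*
$$|\ell(C)-\ell(C')|\le r_n\|C-C'\|.$$

*Proof* : The ratio equals $P(S_n=s(w))/P'(S_n=s(w))$, which proves the first claim.

Suppose $C'=C-\delta_a+\delta_b$. Choose $w\in B^{n-1}$ so that $wa$ has counts $C$. Then $wb$ has counts $C'$. By (3.2), both $P(wa)/P(wb)$ and $P'(wa)/P'(wb)$ are within a factor $e^{r_n}$ of $p(a)/p(b)$. So $|\ell(C)-\ell(C')|\le2r_n$. In general, $\frac12\sum|C_a-C'_a|$ such transfers lead from $C$ to $C'$. □

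The next step simulates $P$ from Gaussian inputs. Divide time into the blocks
$$I_j=\{i:j^2<i\le(j+1)^2\},\qquad j\ge0,$$
of lengths $h_j=2j+1$. By the Gaussian approximation, there is a joint law for a centered Gaussian vector $\xi_j$ in $V$, with covariance $h_j$ times the identity, and independent letters $Z_i$, $i\in I_j$, with law $p$, such that
$$E\Big\|\sum_{i\in I_j}(\delta_{Z_i}-p)-\xi_j\Big\|^2\le K\log^2(j+2). \tag{4.2}$$

Stage $j$ of the simulation takes $\xi_j$ as input, and uses fresh randomness for everything else. It first draws the $Z_i$, $i\in I_j$, from their conditional law given $\xi_j$. Then, for $i\in I_j$ in order, it draws $X_i$ given $Z_i$, according to a maximal coupling of $p$ with $\pi_i$.

**Lemma 4.2 :** *If the inputs $\xi_j$ are independent with the stated laws, then the output $X$ has law $P$. For $n=m^2$,*
$$C_n-np=\sum_{j<m}\xi_j+\sum_{i\le n}(\pi_i-p)+Y_n,\qquad \|Y_n\|=o(R_n^{2/3})\ \text{ almost surely.}$$

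*Proof* : The $Z_i$ are independent with law $p$. Given $Z_1,X_1,\ldots,Z_{i-1},X_{i-1}$, the letter $Z_i$ has law $p$, the letter $X_i$ has law $\pi_i$, and they differ with probability at most $Kr_i$. In particular $X$ has law $P$. The error is
$$Y_n=\sum_{j<m}\Big\{\sum_{i\in I_j}(\delta_{Z_i}-p)-\xi_j\Big\}+\sum_{i\le n}(\delta_{X_i}-\delta_{Z_i}-\pi_i+p).$$
The first sum has independent centered terms. By (4.2) and the strong law, it is $o(m^{2/3})$, and $m^{2/3}\le R_n^{2/3}$.

The second sum is a martingale whose increments have second moments at most $Kr_i$. It is $o(R_n^{2/3})$, because $\sum r_i/R_i^{4/3}<\infty$. □

**Lemma 4.3 :** *There is a coupling of $P$ and $P'$ for which $\liminf r_n\|C_n-C_n'\|=0$ almost surely.*

*Proof* : Run the simulations of $P$ and $P'$ together, with inputs $\xi_j$ and $\xi_j'$. Put
$$\Delta_m=\sum_{j<m}(\xi_j-\xi_j')+\sum_{i\le m^2}(\pi_i-\pi_i').$$
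Thus $\Delta_0=0$, and $\Delta_j$ is known before stage $j$. Let $v_j=\Delta_j/\|\Delta_j\|$, or a fixed unit vector in $V$ if $\Delta_j=0$. Draw $\xi_j$ independently of the earlier stages, and set
$$\eta_j=\langle v_j,\xi_j\rangle,\qquad \xi_j'=\xi_j-2\eta_jv_j.$$
Given the earlier stages, $\xi'_j$ has the same law as $\xi_j$. So Lemma 4.2 applies to both simulations.

The $\eta_j$ are independent, centered and normal, with variances $h_j$. On an enlarged probability space there is therefore a Brownian motion $W$ with $W(m^2)=\sum_{j<m}\eta_j$. By the Borel–Cantelli lemma, almost surely,
$$\max_{j\le m}\ \sup_{j^2\le t\le(j+1)^2}|W(t)-W(j^2)|=O(m^{2/3}). \tag{4.3}$$

*Step 1: a bound on the distance.* Let $\rho_j=\sum_{i\in I_j}(e^{r_i}-1)$. Since $\Delta_j+\xi_j-\xi_j'=(\|\Delta_j\|+2\eta_j)v_j$, inequality (4.1) gives
$$\|\Delta_{j+1}\|\le\big|\,\|\Delta_j\|+2\eta_j\big|+\rho_j.$$
Put
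$$G_m=\sum_{j<m}(2\eta_j+\rho_j),\qquad b_m=\max_{j<m}(2|\eta_j|+\rho_j),\qquad G_0=b_0=0.$$
Then
$$\|\Delta_m\|\le G_m-\min_{k\le m}G_k+b_m. \tag{4.4}$$
This follows by induction. If $\|\Delta_m\|+2\eta_m\ge0$, then $\|\Delta_{m+1}\|\le\|\Delta_m\|+G_{m+1}-G_m$. Otherwise, $\|\Delta_{m+1}\|\le b_{m+1}$.

*Step 2: $\liminf G_m=-\infty$.* The function $\psi=\phi+1/\phi$ is nondecreasing, and $f(\psi)\ge e^{-3/2}f(\phi)$. By (1.4) and Kolmogorov's test, there are arbitrarily large $t$ with $W(t)\le-\sqrt t\,\psi(t)$. For such $t$, once it is large, the law of the iterated logarithm forces $\phi(t)\le\log t$.

Let $m=\lfloor\sqrt t\rfloor$. Since $r_i\le\phi(t)/\sqrt i$ for $i\le t$, and $e^{r_i}-1\le r_i+Kr_i^2$,
$$\sum_{j<m}\rho_j\le2\sqrt t\,\phi(t)+K\log^3t.$$
Together with (4.3), this gives
$$G_m\le-2\sqrt t/\log t+O(t^{1/3}),$$
as required.

*Step 3: the record minima.* By Step 2, there are infinitely many $m$ with $G_m=\min_{k\le m}G_k\le0$. Take such an $m$ large, and put $n=m^2$. Then
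$$nr_n\le R_n\le\sum_{j<m}\rho_j\le-2W(n)\le\sqrt n\log n.$$
Hence $\phi_n\le\log n$. So $r_i\le(\log n)/\sqrt i$ for $i\le n$, and $\rho_j\le K\log n$ for $j<m$. By (4.3) and (4.4), $\|\Delta_m\|=O(n^{1/3})$.

Lemma 4.2 now gives
$$\|C_n-C_n'\|\le\|\Delta_m\|+\|Y_n\|+\|Y_n'\|=O(n^{1/3}\log n).$$
Along these $n$, therefore, $r_n\|C_n-C'_n\|=O(n^{-1/6}\log^2n)$. □

*Proof of Theorem 1.2, divergent case* : Suppose $P\ne P'$. Being extreme, they are mutually singular. So the log-likelihood ratio tends to $+\infty$ almost surely under $P$, and to $-\infty$ almost surely under $P'$. In any coupling, then, $\ell(C_n)-\ell(C_n')\to\infty$ almost surely. This contradicts Lemmas 4.1 and 4.3. □

## 5. The convergent case

Now assume (1.3), and suppose the series in (1.4) converges. Then $\phi_n\to\infty$. Since $f$ decreases on $[1,\infty)$, convergence also implies that $f(\phi_n)\log n$ is bounded. So $\phi_n^2\ge Ln$ for large $n$.

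Replacing $\phi_n$ by $\min(\phi_n,2\sqrt{Ln})$ preserves (1.3) and convergence, and makes (1.2) more restrictive. It may therefore be assumed that
$$\sqrt{Ln}\le\phi_n\le2\sqrt{Ln}\qquad\text{for large }n. \tag{5.1}$$
Put $\epsilon_i=r_i-r_{i+1}$. By (1.3), $0\le\epsilon_i\le\phi_i/(2i^{3/2})$.

Take first $A=\{-1,1\}$. For a word $x$ with partial sums $s_1,\ldots,s_n=t$, let
$$q_{n,t}(x)\ \propto\ \exp\Big\{\tfrac12\sum_{i<n}\epsilon_i|s_i|\Big\}. \tag{5.2}$$
This system is consistent. An interchange of places $i<j$ changes the exponent by at most $\epsilon_i+\cdots+\epsilon_{j-1}\le r_i$, so it is $r$-exchangeable.

Compare the law $P^+$ of (2.1). Summation by parts gives
$$P^+(x)=c_n\exp\Big\{\tfrac12\sum_{i\le n}r_ix_i\Big\}=c_n\exp\Big\{\tfrac12\sum_{i<n}\epsilon_is_i+\tfrac12r_ns_n\Big\}. \tag{5.3}$$
Now $|s|=s+2s^-$, where $s^-=\max(-s,0)$. This suggests reweighting $P^+$ by $e^H$, where
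$$H=\sum_{i\ge1}\epsilon_iS_i^-.$$
The work lies in proving that $e^H$ is integrable. In the next three lemmas, all probabilities refer to $P^+$.

**Lemma 5.1 :** *Almost surely, $S_n\ge\sqrt n/Ln$ for all large $n$.*

*Proof* : With $\phi(t)=\phi_{\lfloor t\rfloor}$, put
$$\Phi(t)=\frac1{2\sqrt t}\int_1^t\frac{\phi(u)}{\sqrt u}\,du.$$
Then $\Phi\le\phi$, $\Phi\to\infty$, and $t\Phi'=(\phi-\Phi)/2\ge0$ almost everywhere. Also $\sqrt n\,\Phi(n)\le\frac12\sum_{i\le n}r_i$.

The integral $\int^\infty f(\Phi)\,dt/t$ is finite. To see this, restrict attention to $\Phi\ge1$. Where $\phi\le\Phi+1/\Phi$, one has $f(\Phi)\le e^{3/2}f(\phi)$, so this part converges by hypothesis. Elsewhere $1/t\le2\Phi\Phi'$, so that part is at most $\int_1^\infty2xf(x)\,dx$.

Since $f(\Phi-1/\Phi)\le e\,f(\Phi)$, Kolmogorov's test applies with $\psi=\Phi-1/\Phi$. For independent fair signs $U_i$, it gives
$$U_1+\cdots+U_n\ge-\sqrt n\,\Phi(n)+\sqrt n/\Phi(n)\qquad\text{for all large }n.$$

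Construct $X_i$ from $U_i$ by changing a $-1$ to $+1$ with probability $\mu_i$, independently. The differences $X_i-U_i$ are independent, with mean $\mu_i$ and variance at most $r_i$. By (5.1) and the strong law,
$$S_n=\sum_{i\le n}U_i+\sum_{i\le n}\mu_i+o(n^{1/3}).$$
Finally, $\mu_i\ge r_i/2-r_i^3$ and $\sum r_i^3<\infty$. Hence $S_n\ge\sqrt n/\Phi(n)-o(n^{1/3})$, and (5.1) completes the proof. □

Let $\gamma_m$ be the probability that $S_n>S_m$ for all $n>m$.

**Lemma 5.2 :** *For all large $m$, $\gamma_m\ge\frac23\mu_{m+1}$.*

*Proof* : Let $E_1$ be the event that $S_n>S_m$ for $m<n\le2m$, and $E_2$ the event that $S_n>S_m$ for all $n>2m$. Both are increasing events in the independent signs $X_{m+1},X_{m+2},\ldots$. By the inequality of Harris (1960), $\gamma_m\ge P^+(E_1)P^+(E_2)$.

A simple random walk with constant drift $\mu>0$ stays strictly above its starting point forever with probability $\mu$. By monotone coupling and (1.3),
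$$P^+(E_1)\ge\mu_{2m}\ge(1-o(1))\,\mu_{m+1}/\sqrt2.$$
Since $1/\sqrt2>2/3$, it remains to show that $P^+(E_2)\to1$.

For $m$ large and $n\ge2m$, the mean of $S_n-S_m$ is at least $n\mu_n/2\ge\sqrt{nLm}/6$. By Hoeffding's (1963) maximal inequality, for each $k\ge1$,
$$P^+\{S_n\le S_m\text{ for some }n\in[2^km,\,2^{k+1}m]\}\le e^{-Lm/144}.$$
The range $2m<n\le m\log m$ is covered by $O(Lm)$ such intervals, so its total contribution tends to 0.

By Lemma 5.1, with probability tending to 1,
$$S_n\ge\sqrt m\,(\log m)^{1/3}\qquad\text{for all }n>m\log m.$$
On the other hand, $S_m$ has mean at most $2\sqrt{mLm}$ and variance at most $m$. So $S_m<\sqrt m\,(\log m)^{1/3}$ with probability tending to 1. □

**Lemma 5.3 :** *The expectation of $e^H$ is finite.*

*Proof* : Let $k(m,n)$ be the probability that $S_i>S_m$ for $m<i<n$ and $S_n=S_m$. Then
$$\sum_{n>m}k(m,n)=\tfrac12(1+\mu_{m+1})-\gamma_m.$$

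Consider an excursion below 0 between times $m$ and $n$. By summation by parts, as in (5.3), its mirror image is more probable by the factor $\exp\sum_{m<i<n}\epsilon_i|s_i|$. This is exactly the factor that the excursion contributes to $e^H$. After reweighting, the excursions from 0 between times $m$ and $n$ therefore have total weight $2k(m,n)$.

By Lemma 5.1, almost every path has a last zero and is positive afterwards. So the expectation of $e^H$ is $g(0)$, where $g$ is the increasing limit of the functions
$$g_0=0,\qquad g_{j+1}(m)=\gamma_m+\sum_{n>m}2k(m,n)\,g_j(n).$$

By Lemma 5.2, there is an $m_0$ such that for $m\ge m_0$,
$$\sum_{n>m}2k(m,n)=1+\mu_{m+1}-2\gamma_m\le1-\gamma_m/2.$$
Induction on $j$ gives $g_j(m)\le2$ for all $m\ge m_0$. For smaller $m$, use $g(m)\le1+2\sup_{n>m}g(n)$ and work backwards. □

*Proof of Theorem 1.2, convergent case* : Let $P^*$ have density proportional to $e^H$ with respect to $P^+$. For a word $x$ of length $n$, (5.3) and independence show that
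$$P^*(x)=\exp\Big\{\tfrac12\sum_{i<n}\epsilon_i|s_i|\Big\}\times\big(\text{a function of }n\text{ and }s_n\big).$$
So $P^*$ is $q$-able for the system (5.2). Since $P^*$ is equivalent to $P^+$, it has $S_n/n\to0$ and $S_n\to+\infty$.

The system (5.2) is unchanged when all signs are reversed. The mirror image of $P^*$ is therefore also $q$-able, with $S_n/n\to0$ and $S_n\to-\infty$. Thus the de Finetti property fails at $\theta=0$.

Now let $A$ be general. Choose an affine function $\lambda$ and letters $a_+,a_-$, with $|\lambda|\le1$ on $A$ and $\lambda(a_\pm)=\pm1$. For a word $w$, put $y_i=\lambda(w_1)+\cdots+\lambda(w_i)$. This is a function of $i$ and the $i$-th partial sum. Let $\nu(w)$ count the letters of $w$ other than $a_\pm$. For $\tau>0$, give $w\in A^n$ the weight
$$\tau^{\nu(w)}\exp\Big\{\tfrac12\sum_{i<n}\epsilon_i|y_i|\Big\},$$
and normalize among the words with a given sum.

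The resulting system is consistent, because appending a letter multiplies the weight by a factor depending only on the length, the sum and that letter. It is $r$-exchangeable, because an interchange of places $i<j$ preserves $\nu$ and moves only $y_i,\ldots,y_{j-1}$, each by at most 2. Both properties persist in the limit $\tau\downarrow0$.

If a sum can be attained using only $a_+$ and $a_-$, the limiting conditional distribution uses only those letters and agrees with (5.2). So $P^*$ and its mirror image, written in the letters $a_\pm$, are distinct $q$-able processes. Both have $S_n/n\to(a_++a_-)/2$. □
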